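\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}

\begin{document}

\title{Exact Gradient Alignment in Label-Only Model Inversion\\ via Axial Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The boundary-repelling attack of Kahla, Chen, Just and Jia inverts a classifier using only labels queried on a sphere. Its main theorem says that, for a linear model, the cosine between the expected update and the gradient of the margin tends to one as the sphere grows, at an explicit rate. The published proof cuts the sphere into three regions and controls an error term with the Beta distribution. In this paper, we replace that argument by a single reflection, which shows that there is no error term: the cosine equals one as soon as the sphere crosses the decision boundary. The proof takes a few lines, is self-contained, and rests on a classical symmetry of halfspaces. Like the original, it takes a linear model to be one whose margin is affine. We show that the theorem is false if ``linear'' is extended to all multiclass linear models, and we give the exact formula for that case. The same reflection improves the dimension factor in the accompanying nonlinear bound from $(d-1)^2$ to $d$.
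\end{abstract}

\section{Introduction}

A classifier trained on sensitive data can reveal what that data looks like. Model inversion (MI) attacks exploit this by searching for an input that the classifier regards as typical of a chosen class~\cite{fredrikson}. Kahla, Chen, Just and Jia~\cite{kahla} showed that predicted labels suffice for the search. Their algorithm, BREP-MI, queries points on a sphere around the current iterate and steps away from those that leave the target class.

The main theorem of~\cite{kahla} justifies this step for linear models by comparing its expectation with the gradient of the classification margin. Its proof is adapted from one designed for curved decision boundaries~\cite{hsja}. There, the labels on a band of the sphere are unknown, and the band has to be treated as an error. For a flat boundary, however, every label on the band is known.

In this paper, we use that information to compute the direction of the expected step exactly. The rejected points form one spherical cap whose axis is the gradient line. Reflection in that line pairs each rejected point with another, and the midpoint of each pair lies on the line. Hence so does the average.

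Our contributions are the following. \textbf{(1)} We prove the main theorem of~\cite{kahla} by one change of variables, with its error term replaced by zero. \textbf{(2)} We show that the affine-margin assumption shared by the two proofs cannot be relaxed to multiclass linearity. \textbf{(3)} We obtain a sharper nonlinear bound from the same reflection. The proof of (1) is all of Appendix~\ref{app:linear} and uses neither (2) nor (3).

\section{Related Work}

\paragraph{Gradient Estimation from Labels.}
Chen, Jordan and Wainwright~\cite[Theorem~2]{hsja} bound the bias of a label-based direction estimate at a boundary point by dividing the sphere into two caps and a band. Kahla et al.~\cite{kahla} carry this method to points inside a class. Theirs is the only proof written for their theorem that we know of. They already use symmetry to cancel the transverse coordinates on the two caps, and our saving comes from applying it to the whole rejected set. For flat boundaries and Gaussian queries, the mean direction is analyzed in GeoDA~\cite{geoda} and, with the center off the boundary, in PopSkipJump~\cite{psj}.

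\paragraph{Other Uses of Spherical Averages.}
The symmetry behind our proof is not new. Under a rotation-invariant distribution, the center of mass of a halfspace is parallel to its normal. This fact underlies the halfspace learners of Kearns~\cite{kearns} and Servedio~\cite{servedio}, and Harms~\cite[Proposition~3.10]{harms} states it for arbitrary thresholds. That proposition is the closest earlier result, and Theorem~\ref{thm:linear} is its spherical case applied to BREP-MI. Our observation is that this fact can replace the entire argument of~\cite{kahla}. We prove it directly, so nothing depends on the citation. Our multiclass formula is a polyhedral form of the Stokes identity that Flaxman, Kalai and McMahan~\cite[Lemma~1]{fkm} use for one-point gradient estimates.

\section{Threat Model}

\paragraph{Attack goal.}
A classifier has scores $f_c$, indexed by a finite label set $C$. For a target class $c^*$, the attacker wants to increase the margin
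\[
M(x)=f_{c^*}(x)-\max_{c\neq c^*}f_c(x).
\]
As in the analysis of~\cite{kahla}, the search variable ranges over $\R^d$. If the search runs through a generator, the generator is regarded as part of $f$.

\paragraph{Model knowledge.}
The attacker sees only labels. From them it computes $\Phi(x)$, which is $0$ if $M(x)>0$ and $-1$ otherwise. In the second case we call $x$ \emph{rejected}.

\paragraph{Target models.}
The proof in~\cite[Appendix~A.1]{kahla} expresses the hypothesis that the model is linear through its first equation,
\begin{equation}\label{eq:affine}
M(z+ru)=M(z)+r\ip{\nabla M(z)}{u},
\end{equation}
used for all radii $r>0$ and unit vectors $u$. In other words, $M$ is affine, and we make the same assumption. It holds for every binary linear classifier. Binary logistic regression with probability outputs is also covered: its margin $\tanh(\ell/2)$ has the same sign and gradient direction as the affine logit $\ell$.

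\section{Proof Design}

We first recall the estimator and the claim made about it. We then introduce the reflection and state what it yields.

\subsection{Problem Formulation}

Fix $z$ with $M(z)>0$, and let $g=\nabla M(z)$, which must be nonzero for the claim to make sense. Let $u,u^{(1)},\dots,u^{(N)}$ be uniform on the unit sphere of $\R^d$. At query radius $r$, the BREP-MI estimator is $\frac1N\sum_n\Phi(z+ru^{(n)})\,u^{(n)}$. Its expectation is
\[
\mu(r)=\E[\Phi(z+ru)\,u].
\]
The analysis in~\cite{kahla} writes the radius as $r=\delta R$ with $\delta\in(0,1)$ fixed. We allow any $r>0$. In this notation, Theorem~1 of~\cite{kahla} asserts that for a linear model
\begin{equation}\label{eq:claim}
\cos\angle(\mu(r),g)\ \ge\ 1-\mathcal O\!\left(\frac{M(z)^2(d-1)^2}{r^2\|g\|^2}\right)
\qquad\text{and}\qquad
\lim_{r\to\infty}\cos\angle(\mu(r),g)=1 .
\end{equation}

\subsection{Axial Reflection}

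Let $v=g/\|g\|$. Reflection in the line spanned by $v$ is the orthogonal map
\[
Tu=2\ip{u}{v}v-u .
\]
It keeps the component of $u$ along $v$ and negates the rest. An affine margin depends only on the component that is kept, so $z+ru$ and $z+rTu$ receive the same label.

\subsection{Attack Justification}

\begin{theorem}\label{thm:linear}
Let $M$ be affine with gradient $g\neq0$, and let $M(z)>0$. Then $\mu(r)$ is a nonnegative multiple of $g$ for every $r>0$, and it is nonzero for $r>M(z)/\|g\|$. Hence
\[
\cos\angle(\mu(r),g)=1
\]
whenever the angle is defined, and in particular for all $r>M(z)/\|g\|$.
\end{theorem}

Appendix~\ref{app:linear} contains the proof. Both parts of~\eqref{eq:claim} follow at once, with implied constant zero.

No radius is lost. The angle can be undefined only for $r\le M(z)/\|g\|$, when the sphere does not cross the boundary. For such $r$ and $d\ge2$, the fraction in~\eqref{eq:claim} is at least $1$. With implied constant $2$, the inequality then holds whichever value in $[-1,1]$ one assigns to the cosine.

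For a margin with $L$-Lipschitz gradient, Appendix~\ref{app:nonlinear} uses the same reflection to show
\begin{equation}\label{eq:nonlinear}
\cos\angle(\mu(r),g)\ \ge\ 1-\frac{18\,d\,\bigl(2M(z)+Lr^2\bigr)^2}{r^2\|g\|^2}.
\end{equation}
This is the $\mathcal O$-bound of~\cite[Section~4.3]{kahla} with $d$ in place of $(d-1)^2$. The appendix of~\cite{kahla} also gives explicit constants for nonlinear models and asserts that their cosine tends to one at a certain finite radius. Those statements are separate from the main theorem, and we do not claim them.

\section{Evaluation}

We assess the proof through two questions: (1) Which parts of the earlier argument does it remove? (2) Could the theorem hold under a wider reading of ``linear''?

\paragraph{Comparison with the Earlier Proof.}
The proof in~\cite{kahla} completes $v$ to an orthonormal basis and conditions on two caps and a band. It bounds the distance from the mean to a reference vector and converts that distance into a cosine. It then bounds the probability of the band through a Beta density, substitutes the mean absolute value of a spherical coordinate, and passes to the limit. Our proof needs none of these steps. It uses two properties of the uniform distribution: orthogonal maps preserve it, and nonempty open sets have positive probability.

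\paragraph{Multiclass Linear Models.}
With three or more affine scores, $M$ is a minimum of affine functions and~\eqref{eq:affine} can fail. The conclusion can then fail too. On $\R^2$, take the scores $0,-x_1,-x_2$, with the first class as the target. Then $M(x)=\min(x_1,x_2)$, and at $z=(1,2)$ the gradient is $g=(1,0)$. Since $\E u=0$, bounded convergence gives
\[
\mu(r)=\E\bigl[u\,\ind\{M(z+ru)>0\}\bigr]\ \longrightarrow\
\frac1{2\pi}\int_0^{\pi/2}(\cos\theta,\sin\theta)\,d\theta=\frac{(1,1)}{2\pi}.
\]
The cosine tends to $1/\sqrt2$, so both parts of~\eqref{eq:claim} are false for this model, whatever the implied constant. Appendix~\ref{app:multi} computes $\mu(r)$ for every multiclass linear model and shows that this failure is generic when $3\le|C|\le d+1$.

\section{Conclusion}

For an affine margin, the expected BREP-MI step points exactly along the gradient, and one reflection proves it. Misalignment of the expected step is caused by curvature or by the presence of several facets, and distance from a flat boundary causes none. These results, like the original theorem, concern the expectation. They do not address the sampling error of a step computed from few queries.

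\begin{thebibliography}{9}\small

\bibitem{hsja} J.~Chen, M.~I. Jordan, and M.~J. Wainwright. HopSkipJumpAttack: A query-efficient decision-based attack. In \emph{IEEE Symposium on Security and Privacy}, 2020. arXiv:1904.02144.

\bibitem{fkm} A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{SODA}, 2005. arXiv:cs/0408007.

\bibitem{fredrikson} M.~Fredrikson, S.~Jha, and T.~Ristenpart. Model inversion attacks that exploit confidence information and basic countermeasures. In \emph{ACM CCS}, 2015.

\bibitem{harms} N.~Harms. Testing halfspaces over rotation-invariant distributions. In \emph{SODA}, 2019. arXiv:1811.00139.

\bibitem{kahla} M.~Kahla, S.~Chen, H.~A. Just, and R.~Jia. Label-only model inversion attacks via boundary repulsion. In \emph{CVPR}, 2022. arXiv:2203.01925.

\bibitem{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6):983--1006, 1998.

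\bibitem{geoda} A.~Rahmati, S.-M. Moosavi-Dezfooli, P.~Frossard, and H.~Dai. GeoDA: a geometric framework for black-box adversarial attacks. In \emph{CVPR}, 2020. arXiv:2003.06468.

\bibitem{servedio} R.~A. Servedio. On PAC learning using Winnow, Perceptron, and a Perceptron-like algorithm. In \emph{COLT}, 1999.

\bibitem{psj} C.-J. Simon-Gabriel, N.~A. Sheikh, and A.~Krause. PopSkipJump: Decision-based attack for probabilistic classifiers. In \emph{ICML}, 2021. arXiv:2106.07445.

\end{thebibliography}

\appendix

\section{Computing the Expected Estimate}

\subsection{Linear Case}\label{app:linear}

\begin{restated}
Let $M$ be affine with gradient $g\neq0$, and let $M(z)>0$. Then $\mu(r)$ is a nonnegative multiple of $g$ for every $r>0$, and it is nonzero for $r>M(z)/\|g\|$. Hence $\cos\angle(\mu(r),g)=1$ whenever the angle is defined, and in particular for all $r>M(z)/\|g\|$.
\end{restated}

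\begin{proof}
Put $v=g/\|g\|$ and $t=M(z)/(r\|g\|)>0$. Since $M(z+ru)=r\|g\|\,(t+\ip uv)$, the point $z+ru$ is rejected exactly when $u$ lies in the cap $A=\{u:\ip uv\le -t\}$. The orthogonal map $Tu=2\ip uv v-u$ preserves the distribution of $u$ and the value of $\ip uv$, and hence also $A$. Therefore
\[
\mu(r)=-\E[\ind_A(u)\,u]
=-\E\Bigl[\ind_A(u)\,\frac{u+Tu}{2}\Bigr]
=\E\bigl[-\ip uv\,\ind_A(u)\bigr]\,v .
\]
The coefficient of $v$ is at least $t\,\PP(A)\ge0$. If $r>M(z)/\|g\|$, then $t<1$, so $A$ contains a neighborhood of $-v$ in the sphere and $\PP(A)>0$.
\end{proof}

\subsection{Multiclass Case}\label{app:multi}

Let $B$ be the closed ball of radius $r$ about $z$, and let $\sigma$ denote $(d-1)$-dimensional area.

\begin{theorem}\label{thm:multi}
Let $d\ge2$, let every $f_c$ be affine, and let $M(z)>0$. Let $F$ range over the facets of the polyhedron $P=\{M\ge0\}$, and let $n_F$ be the inward unit normal of $F$. Then
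\begin{equation}\label{eq:facets}
\mu(r)=\sum_F\frac{\sigma(F\cap B)}{\sigma(\partial B)}\,n_F .
\end{equation}
Suppose also that $|C|\ge3$, that the vectors $g_c=\nabla(f_{c^*}-f_c)$ for $c\ne c^*$ are linearly independent, and that $M$ is differentiable at $z$. Then $\lim_{r\to\infty}\cos\angle(\mu(r),\nabla M(z))<1$.
\end{theorem}

\begin{proof}
Write $\ell_c=f_{c^*}-f_c$. No $\ell_c$ with $c\neq c^*$ vanishes identically, because $M(z)>0$. So $P\setminus\{M>0\}$ lies in finitely many hyperplanes, which meet $\partial B$ in a set of area zero. Since $\E u=0$,
\[
\mu(r)=\E\bigl[(1+\Phi(z+ru))\,u\bigr]=\frac1{\sigma(\partial B)}\int_{P\cap\partial B}\nu\,d\sigma ,
\]
where $\nu$ is the outward unit normal of the convex body $P\cap B$. The divergence theorem, applied to constant vector fields, shows that $\nu$ integrates to zero over the whole boundary of this body. The rest of that boundary consists of the sets $F\cap B$, on which $\nu=-n_F$. This proves~\eqref{eq:facets}.

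If the $g_c$ are independent, the map $x\mapsto(\ell_c(x))_{c\neq c^*}$ is onto. So all the $\ell_c$ vanish at some point $x_0$, and each one vanishes at a point where the others are positive. The facets are therefore the sets $F_c=P\cap\{\ell_c=0\}$, each a $(d-1)$-dimensional cone with apex $x_0$. The part of $F_c$ within distance $s$ of $x_0$ has area $a_cs^{d-1}$ for some $a_c>0$.

For large $r$, the ball $B$ lies between the balls about $x_0$ of radii $r\pm\|z-x_0\|$. Hence every weight in~\eqref{eq:facets} has a positive limit, and $\mu(r)\to\sum_cb_cg_c$ with all $b_c>0$. The sum has at least two independent terms, so it is not a multiple of any single $g_c$. Finally, choose $c\ne c^*$ with $\ell_c(z)=M(z)$. The function $\ell_c-M\ge0$ has a minimum at $z$, so $\nabla M(z)=g_c$.
\end{proof}

\subsection{Nonlinear Case}\label{app:nonlinear}

Here a band of unknown labels does occur, as in~\cite{hsja,kahla}. We center it where the linearized boundary meets the sphere, so that its width does not depend on $M(z)$.

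\begin{theorem}\label{thm:nonlinear}
Let $d\ge2$, $M(z)>0$ and $g=\nabla M(z)\ne0$. Suppose that $\nabla M$ is $L$-Lipschitz on $B$, and put
\[
t=\frac{M(z)}{r\|g\|},\qquad \eta=\frac{Lr}{2\|g\|},\qquad w=t+\eta .
\]
If $w\le 1/(6\sqrt d)$, then $\mu(r)\neq0$ and $\cos\angle(\mu(r),g)\ge1-d\eta^2$. For any value of $w$, the bound~\eqref{eq:nonlinear} holds whenever $\mu(r)\ne0$.
\end{theorem}

\begin{proof}
Choose orthonormal coordinates in which $v=e_1$ and $\mu(r)=\mu_1e_1+\mu_2e_2$, and write $\phi(u)=\Phi(z+ru)$. Taylor's inequality $|M(z+ru)-M(z)-r\ip gu|\le Lr^2/2$ gives
\begin{equation}\label{eq:band}
\phi(u)=-1\ \text{ if }u_1<-t-\eta,\qquad \phi(u)=0\ \text{ if }u_1>-t+\eta .
\end{equation}

\emph{Transverse component.} By~\eqref{eq:band}, $\phi(u)=\phi(Tu)$ unless $|u_1+t|\le\eta$. Since $T$ negates $u_2$,
\[
|\mu_2|=\tfrac12\bigl|\E[(\phi(u)-\phi(Tu))\,u_2]\bigr|
\le\tfrac12\,\E\bigl[|u_2|\,\ind\{|u_1+t|\le\eta\}\bigr].
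\]
Write $(u_1,u_2)=s(\cos\theta,\sin\theta)$ with $s\ge 0$. The angle $\theta$ is uniform and independent of $s$. Given $s$, the last expectation equals
\[
\frac1\pi\int_0^\pi s\sin\theta\;\ind\{|s\cos\theta+t|\le\eta\}\,d\theta
=\frac1\pi\int_{-s}^{s}\ind\{|x+t|\le\eta\}\,dx\le\frac{2\eta}{\pi}.
\]
Hence $|\mu_2|\le\eta/\pi$.

\emph{Axial component.} By~\eqref{eq:band}, $\phi(u)u_1$ equals $\max(-u_1,0)$ when $|u_1|>w$. Otherwise the two differ by at most $|u_1|\le w$. Thus $\mu_1\ge\frac12\E|u_1|-w$. A standard Gaussian vector $X\in\R^d$ has a uniform direction independent of its length, so
\[
\sqrt{2/\pi}=\E|X_1|=\E\|X\|\cdot\E|u_1|\le\sqrt d\;\E|u_1| .
\]
Hence $\mu_1\ge1/\sqrt{2\pi d}-w$.

\emph{The angle.} Suppose that $w\le1/(6\sqrt d)$. Since $1/\sqrt{2\pi}-1/6>0.23>1/(\pi\sqrt2)$, we have $\mu_1\ge1/(\pi\sqrt{2d})>0$. Therefore
\[
\cos\angle(\mu(r),g)=\Bigl(1+\frac{\mu_2^2}{\mu_1^2}\Bigr)^{-1/2}\ge1-\frac{\mu_2^2}{2\mu_1^2}\ge1-d\eta^2 .
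\]
The right side of~\eqref{eq:nonlinear} equals $1-72dw^2$. This is always at most $1-d\eta^2$, and it is below $-1$ when $w>1/(6\sqrt d)$. So~\eqref{eq:nonlinear} holds in both cases.
\end{proof}

\end{document}
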